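\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\WL}{W^{(L)}}
\newcommand{\Rmax}{R_{\max}(W)}

\begin{document}

\title{Triangular Inner Codes for Short-Molecule DNA Storage:
A Short Achievability Proof for Memoryless Sequencing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

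\begin{abstract}
We give a short proof of the achievability bound of Tamir, Weinberger and
Guill\'en i F\`abregas for DNA storage with short molecules and memoryless
sequencing noise. A greedy rule selects molecules for which the sequencing
channel becomes a triangular matrix. The message is written in their copy
numbers, which the decoder recovers one at a time by subtracting and rounding.
The analysis needs only the central limit theorem and standard binomial tail
bounds. It attains the stated leading constant at the critical inner rate
itself, throughout the short-molecule regime and for every fixed coverage depth.
Channel symmetry, which was assumed originally, is not used: the proof covers
every discrete memoryless channel with a finite input alphabet whose output
distribution depends on the input.
\end{abstract}

\begin{IEEEkeywords}
Concatenated coding, DNA storage, maximal coding, permutation channel,
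successive cancellation, zero-undetected-error capacity.
\end{IEEEkeywords}

\section{Introduction}

A pool of DNA molecules retains no record of the order in which they were
written. If the molecules are also too short to carry an address, data must be
stored in the number of copies of each one. This paper gives an elementary
derivation of a lower bound on how much can be stored in this way when the
molecules are read with errors.

\subsection{The DNA Storage Channel Model}
In the noisy shuffling-sampling model \cite{SH22}, the encoder prepares up to
$M$ molecules, which are strings of length $L=\beta\log M$ over a finite
alphabet $\calX$. The reader makes $N=\xi M$ independent uniform draws from the
pool and sees each drawn molecule through a memoryless sequencing channel $W$.

\subsection{The Short-Molecule Regime}
When $0<\beta<1/\log|\calX|$, there are far fewer strings than molecules. For
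noiseless sequencing, Shomorony and Heckel \cite[Conjecture~4]{SH22} predicted
that the best reliable codebooks have log-cardinality asymptotic to
$\frac{1-\beta\log|\calX|}{2}M^{\beta\log|\calX|}\log M$. Gerzon, Shomorony and
Weinberger \cite{GSW25} proved the converse, as well as achievability for
$\beta>1/(2\log|\calX|)$. Tamir, Weinberger and Guill\'en i F\`abregas
\cite{TWG25} then extended achievability to the whole regime.

The latter authors turned to noisy sequencing in \cite{TWG26}. Their main result
\cite[Theorem~2]{TWG26} states that, for a symmetric channel $W$, the optimal
scaling $\Psi$ of the log-cardinality obeys
\begin{equation}\label{eq:target}
\Psi(M,\beta,W)\ \ge\ \frac{1-\beta\Rmax}{2}\,M^{\beta\Rmax}\log M .
\end{equation}
Here $\Rmax$ is Forney's lower bound \cite{Forney68} on the
zero-undetected-error capacity, evaluated at the uniform input. Their inner code
rests on a message independence property and an erasure exponent for random
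linear codes. Their outer code is drawn from a Dirichlet distribution, and its
maximum-likelihood decoder is analyzed through product moments, Gamma function
estimates and conditional $\chi^2$ calculations.

\subsection{Our Contribution}
We prove \eqref{eq:target} in two short steps, using none of this machinery.
The first is a greedy selection of about $M^{\beta\Rmax}$ molecules, each of
which has a noticeable chance of producing a read that no \emph{earlier}
molecule can produce. The second is a rounding decoder for their copy numbers,
analyzed by one tail bound and one union bound.

The shorter argument also gives more. It works for any input distribution and
any discrete memoryless channel with finite input alphabet whose rows are not
all equal. Moreover, it operates at the rate $\Rmax$ itself. This is needed for
\eqref{eq:target}, because the rate appears in the exponent of $M$. The proof in
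\cite{TWG26} is carried out at a fixed rate below $\Rmax$.

\subsection{Related Works}
The concatenated structure comes from \cite{TWG26}, as do the idea of exploiting
the zeros of $W$ and the observation that the inner erasure probability need not
vanish.

The work closest to our outer code is that of Su, Wang and Guruswami
\cite[Secs.~III--IV]{SWG26}. Building on the partition codes of \cite{TWG25},
they treat noiseless sequencing with equally spaced frequency levels, a rounding
decoder, and one string that takes up the unused mass. We borrow all three
devices. They sketch a union bound under a Poisson model, and their full proof
uses Poisson resampling and a Reed--Solomon code, neither of which is needed
here. For fixed alphabets, grid codes with rounding appear in Makur's work on
noisy permutation channels \cite{Makur20}.

Our greedy selection is a variant of Feinstein's maximal coding argument
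\cite{Feinstein54}, and back substitution with rounding is familiar from
successive cancellation and lattice decoding \cite{Babai86}. Acyclic sets of
inputs also play a role in the study of zero-undetected-error capacity
\cite{BLS14}. What we add is the use of a triangular inner code for DNA storage,
and a selection rule that reaches Forney's rate with no constant-factor loss in
the code size.

\subsection{Outline}
Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:motivation}
explains why a triangular structure is enough. Section~\ref{sec:inner} presents
the inner code. The full scheme and the main theorem follow in
Section~\ref{sec:main}, and Section~\ref{sec:summary} concludes. The two proofs
are in Appendices~\ref{app:inner} and~\ref{app:main}.

\section{Notation Conventions and Problem Formulation}\label{sec:setting}

\subsection{Notation Conventions}
Logarithms are natural, $[n]=\{1,\ldots,n\}$, and $f\sim g$ means that
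$f/g\to1$ as $M\to\infty$. The channel $W$ has a finite input alphabet $\calX$
and a discrete output alphabet $\calY$. Its \emph{rows} are the probability mass
functions (PMFs) $W(\cdot|x)$. For $\bx\in\calX^L$, $\by\in\calY^L$ and
$\Lambda\subseteq\calY^L$, write
\begin{equation}
\WL(\by|\bx)=\prod_{\ell=1}^L W(y_\ell|x_\ell),\qquad
\WL(\Lambda|\bx)=\sum_{\by\in\Lambda}\WL(\by|\bx).
\end{equation}
The inputs compatible with a symbol $y$, and the possible reads of a string
$\bx$, form the sets
\begin{equation}
\calX(y)=\{x\in\calX: W(y|x)>0\},\qquad
\calS(\bx)=\{\by\in\calY^L:\WL(\by|\bx)>0\}.
\end{equation}

\subsection{Problem Formulation}
Fix $\beta\in(0,1/\log|\calX|)$ and a coverage depth $\xi>0$. As in
\cite{TWG26}, $L=\beta\log M$ and $N=\xi M$ are treated as
integers.\footnote{To make this literal, let $L$ run through the integers, take
$M=\lceil e^{L/\beta}\rceil$ and $N=\lceil\xi M\rceil$, and read $\xi$ as $N/M$
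in the formulas. All asymptotic statements are unaffected.}
A codebook $\calC_M$ is a collection of multisets, each containing at most $M$
strings from $\calX^L$. The decoder receives $N$ independent reads. Each is
obtained by drawing a uniform member of the stored multiset and passing it
through $\WL$. Let $\varepsilon_M$ be the largest error probability over the
codewords. It bounds from above the average error probability used in
\cite{TWG26}.

The optimal scaling $\Psi(M,\beta,W)$ is normalized so that the supremum of
$\limsup_{M\to\infty}\log|\calC_M|/\Psi(M,\beta,W)$, over code sequences with
vanishing average error probability, equals one. A bound $\Psi\ge f$ is thus
understood up to a factor $1-o(1)$. To prove it, we exhibit codes with
$\varepsilon_M\to0$ and $\log|\calC_M|\ge(1-o(1))f$.

\section{Motivation for a Triangular Inner Code}\label{sec:motivation}

Take strings $\bx_1,\ldots,\bx_T$ and disjoint regions
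$\Lambda_1,\ldots,\Lambda_T\subseteq\calY^L$, and put
\begin{equation}\label{eq:a}
a_{ij}=\WL(\Lambda_i|\bx_j).
\end{equation}
Suppose that the pool holds $k_j$ copies of $\bx_j$, with $\sum_jk_j=M$. Each
read falls in $\Lambda_i$ with probability $\sum_ja_{ij}k_j/M$, independently of
the other reads. The number $V_i$ of reads in $\Lambda_i$ is therefore binomial,
with mean
\begin{equation}\label{eq:mean}
\E[V_i]=\xi\sum_{j=1}^T a_{ij}k_j .
\end{equation}

Decoding amounts to solving this linear system from noisy data. In
\cite{TWG26}, zero-undetected-error decoding makes the matrix $(a_{ij})$
diagonal, and linearity and symmetry make its diagonal entries equal. But the
decoder knows the matrix. It can divide by unequal diagonal entries, and it can
subtract the contribution of any copy number that it has already found. A
triangular matrix is therefore enough. The diagonal entries may even be as small
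as a negative power of $L$, since this costs only $O(\log L)$ of the $\Theta(L)$
nats that each copy number carries.

\section{Triangular Codes at Forney's Rate}\label{sec:inner}

\begin{definition}[Triangular code]
A triangular code of length $L$ and size $T$ consists of distinct strings
$\bx_1,\ldots,\bx_T\in\calX^L$ and disjoint regions
$\Lambda_1,\ldots,\Lambda_T\subseteq\calY^L$ for which the numbers \eqref{eq:a}
satisfy
\begin{equation}\label{eq:tri}
a_{ij}=0\quad\text{for all } j<i,\qquad
a_{ii}\ge L^{-2}\quad\text{for all } i.
\end{equation}
\end{definition}

For a PMF $P$ on $\calX$, let $(X,Y)$ have the joint PMF $P(x)W(y|x)$. Forney's
rate is
\begin{equation}\label{eq:R}
R(P,W)=\E\left[\log\frac{1}{P(\calX(Y))}\right],
\end{equation}
and $\Rmax$ denotes its value for uniform $P$. Since $X\in\calX(Y)$ almost
surely, the random variable in \eqref{eq:R} is bounded, and
\begin{equation}\label{eq:Rbound}
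0\le R(P,W)\le\E\left[\log\frac1{P(X)}\right]\le\log|\calX|.
\end{equation}
The next statement, proved in Appendix~\ref{app:inner}, is all that we need
about inner codes.

\begin{proposition}\label{prop:inner}
Fix $W$ and $P$, and let $R=R(P,W)$. For every sufficiently large $L$, there is
a triangular code of length $L$ and size $T=\lceil(1-4/L)e^{LR}\rceil$.
\end{proposition}

\section{Coding Scheme and Main Result}\label{sec:main}

Suppose that $R=R(P,W)>0$, and take the code of Proposition~\ref{prop:inner}.
Define
\begin{equation}\label{eq:param}
\mu=\frac MT,\qquad d=\big\lceil L^4\sqrt{\mu}\,\big\rceil,\qquad
\calI=\Big\{i\in\{2,\ldots,T\}:\ \sum_{j=1}^Ta_{ij}\le L\Big\}.
\end{equation}
Only the indices in $\calI$ carry data. This leaves out the few regions whose
counts could be too large, and hence too noisy.

\emph{Encoding.} A message specifies, for each $i\in\calI$, an arbitrary
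multiple $k_i$ of $d$ in $[0,\mu]$. Set $k_i=0$ for the other indices $i\ge2$,
and fill the pool by setting $k_1=M-\sum_{i\ge2}k_i$, which is nonnegative. The
codeword contains $k_i$ copies of $\bx_i$ for each $i\in[T]$.

\emph{Decoding.} Count the reads $V_i$ in each region $\Lambda_i$. Going through
$i\in\calI$ in decreasing order, let $\hat k_i$ be a multiple of $d$ nearest to
\begin{equation}\label{eq:dec}
\frac1{a_{ii}}\Bigg(\frac{V_i}{\xi}-\sum_{j\in\calI,\ j>i}a_{ij}\hat k_j\Bigg).
\end{equation}

Appendix~\ref{app:main} analyzes this scheme, settles the easy case $R=0$, and
so proves our main result.

\begin{theorem}\label{thm:main}
Let $W$ be a discrete memoryless sequencing channel with finite input alphabet
$\calX$ whose rows are not all equal. Let $P$ be any PMF on $\calX$, and let
$R=R(P,W)$. For every $\beta\in(0,1/\log|\calX|)$ and $\xi>0$, there are
codebooks $\calC_M$ with $\varepsilon_M\to0$ and
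\begin{equation}\label{eq:main}
\log|\calC_M|\ \ge\ (1-o(1))\,\frac{1-\beta R}{2}\,M^{\beta R}\log M .
\end{equation}
In particular, taking $P$ uniform gives \eqref{eq:target}.
\end{theorem}

We add some remarks on the statement and its proof.
\begin{enumerate}
\item Theorem~\ref{thm:main} contains \cite[Theorem~2]{TWG26}. The condition on
the rows holds whenever $\Rmax>0$, which is the setting of that paper. It cannot
be dropped: if all rows are equal, then $R=0$ and the reads are independent of
the message.

\item The argument in \cite[Appendix~D]{TWG26} fixes $R<\Rmax$ and produces a
log-cardinality of order $M^{\beta R}\log M$. As written, it gives every
exponent below $\beta\Rmax$, while each of these bounds is of smaller order than
\eqref{eq:target}. Proposition~\ref{prop:inner} supplies the endpoint, so no
limit in $R$ is taken here.

\item Proposition~\ref{prop:inner} takes the place of Appendices A--C of
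\cite{TWG26}, and the analysis of \eqref{eq:dec} takes the place of Appendices D
and E. Symmetry, described there as seemingly difficult to relax, has no role
once the numbers $a_{ii}$ are allowed to differ.

\item For $R>0$ and large $M$, the proof gives
$\varepsilon_M\le2Me^{-\xi L^3/12}$, which decays faster than any power of $M$.
Both the inner and the outer code are deterministic.

\item We do not claim that \eqref{eq:main} is tight. The order
$M^{\beta\log|\calX|}\log M$ is obtained in \cite{GSW26} for
$\beta>2/(3\log|\calX|)$ under conditions on $W$, and in \cite{SWG26} for the
quaternary symmetric channel when $\beta$ is small enough. Neither result covers
all the channels and values of $\beta$ in \eqref{eq:target}.
\end{enumerate}

\section{Summary and Future Work}\label{sec:summary}

The bound \eqref{eq:target} follows from a greedy inner code and a rounding
decoder, because recovering the copy numbers requires only a triangular system
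of equations. Memorylessness was used only to choose the threshold at the start
of Appendix~\ref{app:inner}. It would be interesting to estimate the
corresponding threshold for channels with insertions and deletions. The exact
scaling $\Psi$ for a general noisy channel is not determined by our argument.

\appendices
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:inner}}\label{app:inner}

Let $\bX$ have $L$ independent entries with PMF $P$. Let $\bY$ be its output
through $\WL$, and let $Q$ be the distribution of $\bY$. For $\by\in\calY^L$ and
a threshold $\gamma>0$, put
\begin{equation}
Z(\by)=\Prob[\by\in\calS(\bX)]=\prod_{\ell=1}^LP(\calX(y_\ell)),\qquad
\calB=\{\by: Z(\by)\le1/\gamma\}.
\end{equation}

\emph{The threshold.} The variable $-\log Z(\bY)$ is a sum of $L$ bounded
i.i.d.\ terms of mean $R$. If their variance is zero, take $\gamma=e^{LR}$, so
that $Q(\calB)=1$. Otherwise take $\gamma=3e^{LR}$, so that $Q(\calB)\to1/2$ by
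the central limit theorem. In both cases, for large $L$,
\begin{equation}\label{eq:gamma}
\gamma\,Q(\calB)\ge e^{LR}\qquad\text{and}\qquad\gamma\le3e^{LR}.
\end{equation}

\emph{The selection.} Let $\delta=1/L$ and start with $\calU=\calB$. As long as
some $\bx\in\calX^L$ satisfies
\begin{equation}\label{eq:rule}
\WL(\calU|\bx)\ \ge\ \delta^2+(1-\delta)\,\gamma\,Q(\calU\cap\calS(\bx)),
\end{equation}
take one such string as the next $\bx_i$, set
$\Lambda_i=\calU\cap\calS(\bx_i)$, and remove $\Lambda_i$ from $\calU$.

The regions are disjoint. At step $i$ the left side of \eqref{eq:rule} equals
$a_{ii}$, so $a_{ii}\ge L^{-2}$. After step $j$, the set $\calU$ contains no
possible read of $\bx_j$. Hence $a_{ij}=0$ for all $i>j$, and $\bx_j$ is never
selected again. The procedure thus stops with a triangular code, say of size
$n$.

\emph{The size.} For the final set $\calU$, condition \eqref{eq:rule} fails for
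every $\bx$. Averaging over $\bx=\bX$ and using $\calU\subseteq\calB$ gives
\begin{equation}
Q(\calU)\ \le\ \delta^2+(1-\delta)\,\gamma\sum_{\by\in\calU}Q(\by)Z(\by)
\ \le\ \delta^2+(1-\delta)\,Q(\calU),
\end{equation}
so $Q(\calU)\le\delta$. The left side of \eqref{eq:rule} is at most one, so
$(1-\delta)\gamma Q(\Lambda_i)\le1$ for every $i$. Since the regions partition
$\calB\setminus\calU$, summing over $i$ and applying \eqref{eq:gamma} yields
\begin{equation}
n\ \ge\ (1-\delta)\,\gamma\,\big(Q(\calB)-\delta\big)
\ \ge\ (1-\delta)(1-3\delta)\,e^{LR}\ \ge\ (1-4/L)\,e^{LR}.
\end{equation}
The first $T$ strings and regions form the required code. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the Chernoff bound in the following form \cite[Theorem~2.1]{JLR00}: for a
binomial random variable $V$ and any $t>0$,
\begin{equation}\label{eq:chernoff}
\Prob\big[|V-\E[V]|\ge t\big]\le2\exp\left\{-\frac{t^2}{2\E[V]+t}\right\}.
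\end{equation}
First let $R>0$, and consider the scheme of Section~\ref{sec:main}. We have
$T\sim M^{\beta R}$ and $\mu\sim M^{1-\beta R}$, and both exponents are positive
by \eqref{eq:Rbound}.

\emph{Codebook size.} The regions are disjoint, so $\sum_{i,j}a_{ij}\le T$.
Hence at most $T/L$ indices $i$ have $\sum_ja_{ij}>L$, and
$|\calI|\ge T-T/L-1$. Each $k_i$ with $i\in\calI$ has at least
$\mu/d\ge\sqrt\mu/(2L^4)$ possible values. Thus, for large $M$,
\begin{equation}
\log|\calC_M|\ \ge\ \Big(T-\frac TL-1\Big)\log\frac{\sqrt\mu}{2L^4}
\ \sim\ \frac{1-\beta R}{2}\,M^{\beta R}\log M .
\end{equation}

\emph{Error probability.} Fix a codeword and an index $i\in\calI$. By
\eqref{eq:tri}, the terms with $j<i$ vanish from \eqref{eq:mean}, including the
one with $k_1$. Therefore
\begin{equation}\label{eq:mean2}
\E[V_i]=\xi\Big(a_{ii}k_i+\sum_{j\in\calI,\ j>i}a_{ij}k_j\Big)\ \le\ \xi L\mu ,
\end{equation}
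where the inequality uses $k_j\le\mu$ for $j\in\calI$ and the definition of
$\calI$. If the decoder's previous decisions are correct, then \eqref{eq:dec}
equals
\begin{equation}
k_i+\frac{V_i-\E[V_i]}{\xi a_{ii}} .
\end{equation}
Since $a_{ii}\ge L^{-2}$ and $d\ge L^4\sqrt\mu$, this rounds to $k_i$ whenever
$|V_i-\E[V_i]|<t$, where $t=\xi L^2\sqrt\mu/2$. By downward induction, the
message is recovered if that inequality holds for every $i\in\calI$. For large
$M$ we have $t\le\xi L\mu$ and $T\le M$. So \eqref{eq:chernoff},
\eqref{eq:mean2} and the union bound give
\begin{equation}
\varepsilon_M\ \le\ 2T\exp\left\{-\frac{t^2}{3\xi L\mu}\right\}
\ \le\ 2M e^{-\xi L^3/12}\ \longrightarrow\ 0 ,
\end{equation}
because $L=\beta\log M$. This proves the theorem for $R>0$.

\emph{The case $R=0$.} Now \eqref{eq:main} asks only for
$(\frac12-o(1))\log M$ nats. Choose $x,x',y$ with $c=W(y|x)-W(y|x')>0$. Store
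$k$ copies of $(x,\ldots,x)$ and $M-k$ copies of $(x',\ldots,x')$, where $k$ is
any multiple of $\lceil L\sqrt M\rceil$ in $[0,M]$. This gives at least
$\sqrt M/(2L)$ codewords. The number of reads that begin with $y$ is binomial,
with mean $NW(y|x')+\xi ck$ and variance at most $N=\xi M$. The means for
different codewords are at least $\xi cL\sqrt M$ apart. By Chebyshev's
inequality, choosing the nearest mean fails with probability at most
$4/(\xi c^2L^2)$, which tends to zero. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{SH22}
I. Shomorony and R. Heckel, ``Information-theoretic foundations of DNA data
storage,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~19, no.~1,
pp.~1--106, 2022.

\bibitem{GSW25}
Y. Gerzon, I. Shomorony, and N. Weinberger, ``Capacity of frequency-based
channels: Encoding information in molecular concentrations,'' \emph{IEEE Trans.
Inf. Theory}, vol.~71, no.~8, pp.~5788--5808, 2025.

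\bibitem{TWG25}
R. Tamir, N. Weinberger, and A. Guill\'en i F\`abregas, ``DNA storage in the
short molecule regime,'' arXiv:2511.14284, 2025.

\bibitem{TWG26}
R. Tamir, N. Weinberger, and A. Guill\'en i F\`abregas, ``Concatenated codes for
short-molecule DNA storage with sequencing channels of positive
zero-undetected-error capacity,'' arXiv:2602.12800, 2026.

\bibitem{Forney68}
G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision
feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2,
pp.~206--220, 1968.

\bibitem{SWG26}
B.-Y. Su, H.-P. Wang, and V. Guruswami, ``Frequency coding over noisy
sampling,'' arXiv:2608.00539, 2026.

\bibitem{Makur20}
A. Makur, ``Coding theorems for noisy permutation channels,'' \emph{IEEE Trans.
Inf. Theory}, vol.~66, no.~11, pp.~6723--6748, 2020.

\bibitem{Feinstein54}
A. Feinstein, ``A new basic theorem of information theory,'' \emph{Trans. IRE
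Prof. Group Inf. Theory}, vol.~4, no.~4, pp.~2--22, 1954.

\bibitem{Babai86}
L. Babai, ``On Lov\'asz' lattice reduction and the nearest lattice point
problem,'' \emph{Combinatorica}, vol.~6, no.~1, pp.~1--13, 1986.

\bibitem{BLS14}
C. Bunte, A. Lapidoth, and A. Samorodnitsky, ``The zero-undetected-error
capacity approaches the Sperner capacity,'' arXiv:1309.4930, 2013.

\bibitem{GSW26}
Y. Gerzon, I. Shomorony, and N. Weinberger, ``On the capacity of noisy
frequency-based channels,'' arXiv:2601.10329, 2026.

\bibitem{JLR00}
S. Janson, T. {\L}uczak, and A. Ruci\'nski, \emph{Random Graphs}. New York:
Wiley, 2000.

\end{thebibliography}

\end{document}
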